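# From logarithmic to polynomial rates: End-node weights for random forests in Rasch and Gaussian factor models

Claude

*Autonomous unpublished manuscript*

## Abstract

A random forest predicts by averaging end-node means. For survey data, Toth and McConville (2024) suggested growing the trees at random and giving each end-node its own weight. We ask whether such weights can achieve anything that better trees, or weights on whole trees, cannot.

We consider a sample of size $n$ with $d$ predictors that are noisy indicators of a latent trait, where $d$ grows as a power of $n$. Under Poisson sampling, every forest with nonnegative tree-level weights and at most $n/(\log n)^5$ end-nodes per tree has squared error at least of order $(\log n)^{-2}$, however its trees are grown.

We then give explicit end-node weights that remove this barrier, using splits that ignore the data. If the response and predictors follow a Rasch model with bounded difficulties and Gaussian-type latent tails, a variant of inverse-variance weighting attains the rate $\min(n,d)^{-1+o(1)}$. For a linear response in a Gaussian factor model with a known number of pervasive factors, inverse-size weights attain a polynomial rate. Both upper bounds hold for informative designs under bounds on the first- and second-order inclusion probabilities.

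**Key Words:** Informative sampling; Latent trait; Lower bounds; Machine learning; Tree models.

## 1. Introduction

Tree models began as a tool for survey analysis (Morgan and Sonquist, 1963), where predictors tend to be numerous, categorical and strongly correlated. The correlation often arises because many questions measure the same unobserved characteristic, such as health, proficiency or material hardship. Each answer says little about that characteristic, while the answers together nearly determine it.

A tree estimates $h(\mathbf x)=E[Y\mid\mathbf X=\mathbf x]$ by the mean response in the end-node containing $\mathbf x$. A forest averages these means over many trees, with equal weights (Breiman, 2001) or with one fitted weight per tree (Winham, Freimuth and Biernacka, 2013; Chen, Yu and Zhang, 2024). Toth and McConville (2024) choose the splits at random and weight each end-node according to its estimated variance. They credit these weights with the accuracy of their method. In their consistency proof, however, the weights become equal in the limit, so the theory does not show what the weights contribute.

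Node weights also occur in Meinshausen (2010) and Scornet (2016). On the limits of node averaging, Tan, Agarwal and Yu (2022) give lower bounds for single honest trees in additive models, and Lin and Jeon (2006) give one for nonadaptive forests with small nodes. For additive models with arbitrarily dependent predictors, Klusowski and Tian (2024) obtain upper bounds that decrease with the reciprocal of the depth, and hence logarithmically in $n$. Established remedies for forest bias replace the node means by refitted values or local regressions (Ren, Cao, Wei and Sun, 2015; Friedberg, Tibshirani, Athey and Wager, 2021).

In this article, we keep the design-weighted node means and change only the nonnegative weights used to average them. We work with a Rasch model and a Gaussian factor model, each with polynomially many predictors. In both, explicit end-node weights on data-independent trees give a polynomial rate. Under Poisson sampling, no choice of splits and tree-level weights improves on $(\log n)^{-2}$ with at most $n/(\log n)^5$ end-nodes per tree. To our knowledge, no separation in rates of this kind was known. It comes from identities under which the shrinkage biases of different end-nodes cancel, without knowledge of the latent distribution.

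Section 2 gives the setting and the lower bound. Section 3 constructs the weights and states the main results. Section 4 compares the forests and adds an approximation result that needs no latent model. All proofs are in the Appendix.

## 2. Forest models with tree-level weights

Let $(Y_i,\mathbf X_i,\theta_i,\mathbf Z_i)$, $i=1,\dots,N$, be independent draws from a super-population model $\xi$, with $N$ known. The analyst sees neither the trait $\theta_i\in\mathbb R^r$ nor the design variables $\mathbf Z_i$. A sample $S$ of nominal size $n\le N$ is drawn with inclusion probabilities $\pi_i$ and $\pi_{ik}$, which may depend on all the population values.

We write $P$ and $E$ for probability and expectation under $\xi$, with a subscript $\theta$ when conditioning on the trait. Put $f(\theta)=E_\theta Y$ and $m=\min(n,d)$. The number $r$, the distribution of $\theta$ and a constant $K\ge2$ are fixed. Positive constants $c$ and $C$ may change between lines and never depend on $n$, $N$ or $d$.

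A tree is a partition into boxes obtained by successive splits of the form $x_l\le t$. For a box $B$, let $\mu(B)=E[Y\mid \mathbf X\in B]$ and

$$
\tilde N(B)=\sum_{i\in S}\pi_i^{-1}\mathbb I_{\{\mathbf x_i\in B\}},\qquad
\tilde\mu(B)=\tilde N(B)^{-1}\sum_{i\in S}\pi_i^{-1}y_i\,\mathbb I_{\{\mathbf x_i\in B\}},
$$

with $0/0=0$. Let $B_j(\mathbf x)$ be the end-node of tree $j$ containing $\mathbf x$. A forest with end-node weights $\omega_j(B)\ge0$ is

$$
\mathcal F(\mathbf x)=\frac{\sum_{j=1}^M\omega_j(B_j(\mathbf x))\,\tilde\mu(B_j(\mathbf x))}{\sum_{j=1}^M\omega_j(B_j(\mathbf x))}.\tag{2.1}
$$

Its loss is $L(\mathcal F)=\int(\mathcal F-h)^2\,dP$. The expectation $E_{\xi p}$ averages over the population, the sample and any randomness in the trees. We define the *spread* of the weights as

$$
\Lambda=\frac{\sum_j\max_B\omega_j(B)}{\sum_j\min_B\omega_j(B)},
$$

with $\Lambda=\infty$ if the denominator is zero. Tree-level weights are the case $\Lambda=1$. We use the following conditions.

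**Condition 1:** For every realized population and every $i$,

$$
\pi_i\ge \frac{n}{KN},\qquad \sum_{k\ne i}\Big|\frac{\pi_{ik}}{\pi_i\pi_k}-1\Big|\le \frac{KN}{n}.
$$

**Condition 2:** The variables $Y,X_1,\dots,X_d$ are independent given $\theta$, and $E\exp(Y^2/K)\le K$.

**Condition 3:** Units are selected independently. Each $\pi_i$ is the same function of the values of unit $i$, and $n/(KN)\le\pi_i\le Kn/N$.

**Condition 4:** We have $E\{f(\theta)-h(\mathbf X)\}^2\le K/d$. In addition, the following hold on a fixed ball $D\subset\mathbb R^r$, where $\partial$ is the derivative in a fixed direction.

- The density of $\theta$ is at least $1/K$. The function $f$ is continuously differentiable, with $|f|\le K$ and $\partial f\ge1/K$.
- Each $X_l$ has a positive density $p_l(x\mid\theta)$ relative to some measure, with score $\zeta_l=\partial\log p_l(X_l\mid\theta)$. For every interval $I$, the probability $P_\theta(X_l\in I)$ is continuously differentiable, with $\partial P_\theta(X_l\in I)=E_\theta[\zeta_l\mathbb I_{\{X_l\in I\}}]$.
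- Given $\theta$ and $X_l\in I$, the centered score has moment generating function at most $\exp(Kt^2/2)$.

Condition 1 is the only design condition in our upper bounds. It follows from Conditions 2 and 3 of Toth and McConville (2024) when their constants are uniform, and it also allows sampling of clusters of bounded size. Condition 3 describes a possibly informative Poisson design and implies Condition 1. Condition 4 says that the predictors are individually noisy and jointly accurate. It covers both models of Section 3, and it does not require monotone response curves.

**Proposition 2.1.** *Suppose Conditions 2 through 4 hold. There are constants $c,C>0$ such that, if $d\ge C\log n$ and $q\le n$, then*

$$
L(\mathcal F)^{1/2}\ \ge\ \frac{c}{\Lambda\log n}-\Delta_n,\qquad
\Delta_n=O_p\Big(\sqrt{q\log(nd)\log n/n}\Big),
$$

*simultaneously for all forests (2.1) with at most $q$ end-nodes per tree. A bound of the same form, with $\Lambda=1$, holds for an equally weighted forest of such trees fitted to bootstrap samples of an i.i.d. sample of size $n$.*

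In the first statement, the splits, the weights and the number of trees may depend on the data and even on $\xi$.

## 3. Forest models with end-node weights

### 3.1 Balancing the end-node means

Under Condition 2, $\mu(B)$ is a posterior mean of $f(\theta)$, and it is subject to the usual shrinkage bias. Apart from degenerate cases, a posterior mean is never unbiased (Blackwell and Girshick, 1954). Hartigan (1965) and Meng and Zaslavsky (2002) address this by choosing the prior, which may be improper. Here the population fixes the prior.

We instead seek weights for which each tree nearly satisfies

$$
E_\theta\big[\omega(B(\mathbf X))\{\mu(B(\mathbf X))-f(\theta)\}\big]=0\tag{3.1}
$$

for all but the most extreme values of $\theta$. Trees built on disjoint sets of predictors are independent given $\theta$, so (3.1) makes the ratio (2.1) concentrate at $f(\theta)$.

### 3.2 Weights for categorical predictors

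Let $\sigma(t)=1/(1+e^{-t})$. Our first model is that of Rasch (1960), in which one binary item is predicted from the others.

**Condition 5:** We have $r=1$, and $Y$ and the $X_l$ are binary, with

$$
f(\theta)=\sigma(\theta-b_0),\qquad P_\theta(X_l=1)=\sigma(\theta-b_l),\qquad \max_{0\le l\le d}|b_l|\le K.
$$

The trait has a continuous density, and for some $\tau_+,\tau_->0$,

$$
\log P(\pm\theta>t)=-t^2/(2\tau_\pm^2)+O(1+t),\qquad t\ge0.
$$

Normal distributions and finite normal mixtures qualify. The algorithm in Figure 3.1 uses neither the latent distribution nor the difficulties $b_l$.

**Figure 3.1 Forest for categorical predictors.**

> 1. Let $T=\lceil\exp\{(\log m)^{2/3}\}\rceil$ and $M=\lfloor m/T\rfloor$. Draw $M$ disjoint ordered lists of $T$ predictors at random, one for each tree.
> 2. Split on the listed predictors in order, and stop a branch once it has recorded both answers. If $A_a^+$ and $A_a^-$ are the boxes where the first $a$ answers are all 1 and all 0, respectively, the end-nodes are $B_a^\pm=A_a^\pm\setminus A_{a+1}^\pm$ for $1\le a<T$, together with $A_T^\pm$.
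> 3. In each tree, compute
> $$\tilde u_a^+=\tilde N(A_a^+)\{1-\tilde\mu(A_a^+)\},\qquad \tilde v_a^+=\tilde u_a^+\,\tilde\mu(B_a^+),$$
> $$\tilde u_a^-=\tilde N(A_a^-)\,\tilde\mu(A_a^-),\qquad \tilde v_a^-=\tilde u_a^-\{1-\tilde\mu(B_a^-)\}.$$
> Let $\bar u_a^\pm$ be the average of $\tilde u_a^\pm$ over the trees.
> 4. Give $B_a^\pm$ the weight $1/\max(\tilde v_a^\pm,\ \bar u_a^\pm/T,\ 1)$. Give weight zero to $A_T^\pm$ and to end-nodes containing no sampled unit.

The weighted sum of squares of a binary response in a node $A$ is $\tilde N(A)\tilde\mu(A)\{1-\tilde\mu(A)\}$. Thus $\tilde v$ is the sum of squares of the parent node, with one factor evaluated in the end-node. The maximum in Step 4 only guards against poor estimates.

Let $u_a^+=P(A_a^+,Y=0)$ and $u_a^-=P(A_a^-,Y=1)$. The super-population versions of $\tilde v_a^\pm/N$ are $v_a^+=u_a^+\mu(B_a^+)$ and $v_a^-=u_a^-\{1-\mu(B_a^-)\}$. With these weights, the biases telescope.

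**Lemma 3.1.** *Suppose Condition 2 holds with the response curves of Condition 5 and any distribution of $\theta$. Put*

$$
U_a^+=P_\theta(A_a^+)\{1-f(\theta)\}/u_a^+,\qquad U_a^-=P_\theta(A_a^-)f(\theta)/u_a^-.
$$

*Then $U_1^+=U_1^-$, and for every $\theta$ and $1\le a<T$,*

$$
\frac{P_\theta(B_a^\pm)\{\mu(B_a^\pm)-f(\theta)\}}{v_a^\pm}=\pm\,(U_a^\pm-U_{a+1}^\pm).
$$

Summing over both branches leaves only $U_T^--U_T^+$, which is negligible unless $\theta$ is extreme. This leads to our main result.

**Proposition 3.1.** *Under Conditions 1, 2 and 5, the forest of Figure 3.1 satisfies*

$$
E_{\xi p}L(\mathcal F)\le m^{-1}\exp\{4(\log m)^{2/3}\}=m^{-1+o(1)}
$$

*for all $m$ above a threshold that depends only on $K$ and the distribution of $\theta$.*

When $d\ge n$, no estimator has a better exponent uniformly over these conditions. Indeed, take simple random sampling and change $b_0$ by $n^{-1/2}$. The two laws of the sample have bounded Kullback-Leibler divergence, while the means of the two regression functions differ by at least $cn^{-1/2}$. The two-point bound gives a maximum risk of at least $c/n$.

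### 3.3 Weights for continuous predictors

Our second model is linear regression on several factors, as in Stock and Watson (2002).

**Condition 6:** The ratio of the density of $\theta$ to the $N(0,I_r)$ density lies in $[1/K,K]$. We have $f(\theta)=\gamma'\theta$ for a fixed $\gamma$ with $0<|\gamma|\le K$. Given $\theta$, the predictor $X_l$ is $N(\mathbf b_l'\theta,\psi_l)$, where $|\mathbf b_l|\le K$ and $1/K\le\psi_l\le K$. The factors are pervasive, meaning that all eigenvalues of $d^{-1}\sum_l\mathbf b_l\mathbf b_l'$ are at least $1/K$.

The counterpart of Lemma 3.1 follows from Tweedie's formula (see Efron, 2011).

**Lemma 3.2.** *Under Conditions 2 and 6, let $\mathbf X_I$ consist of $r$ predictors with linearly independent loadings, and let $p$ be its marginal density. Then, for every $\theta$,*

$$
E_\theta\left[\frac{E[Y\mid\mathbf X_I]-f(\theta)}{p(\mathbf X_I)}\right]=0.
$$

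On a fine regular grid, this suggests weighting each end-node by the reciprocal of its estimated population size. The resulting algorithm uses $r$ and $K$, but not the loadings or the noise variances.

**Figure 3.2 Forest for continuous predictors.**

> 1. Let $M=\lceil m^{1/8}\rceil$, $J=\lceil m^{1/(8r)}\rceil$ and $R=(\varepsilon\log m)^{1/2}$. For each tree, draw two lists $I$ and $I^*$ of $r$ predictors, uniformly with replacement.
> 2. Split every predictor in $I$ at the $J+1$ equally spaced points from $-R$ to $R$. Call the end-nodes inside $[-R,R]^r$ *inner*.
> 3. Retain the tree if $|\det(N^{-1}\sum_{i\in S}\pi_i^{-1}\mathbf x_{i,I}\mathbf x_{i,I^*}')|\ge K^{-2r}/4$.
> 4. Give an inner node $B$ of a retained tree the weight $1/\tilde N(B)$, provided $\tilde N(B)>0$ and $|\tilde\mu(B)|\le\log m$. All other weights are zero.

**Proposition 3.2.** *There are $\varepsilon,c,C>0$, depending only on $r$ and $K$, such that under Conditions 1, 2 and 6 the forest of Figure 3.2 satisfies $E_{\xi p}L(\mathcal F)\le Cm^{-c}$ for all $m\ge3$.*

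## 4. Relative performance of the forests

We now compare the two kinds of weights on the same populations and designs.

**Corollary 4.1.** *Let $n^\beta\le d\le n^{1/\beta}$ for a fixed $\beta\in(0,1]$. Suppose Conditions 2 and 3 hold, along with Condition 5 or Condition 6.*

1. *With probability tending to one, every forest with tree-level weights and at most $n/(\log n)^5$ end-nodes per tree has $L(\mathcal F)\ge c(\log n)^{-2}$. The same holds for end-node weights of spread at most $K$.*
2. *Under Condition 5, the forest of Figure 3.1 has risk at most $m^{-1+o(1)}$. Under Condition 6, the forest of Figure 3.2 has risk $O(n^{-c})$.*
3. *Fix $\kappa\in(0,1)$. With probability tending to one, every forest with at most $n^{1-\kappa}$ end-nodes per tree and $L(\mathcal F)\le n^{-\kappa}$ has $\Lambda\ge n^{\kappa/2}/(\log n)^3$.*

Part 3 shows that the weights must vary widely. Toth and McConville (2024) use weights $1/(1+\tilde V)$, where $\tilde V$ is the estimated node variance. For a binary response these have spread at most $5/4$, so part 1 applies to their weighted forest $\mathcal F_w$.

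Their bias correction does not alter this conclusion. If $\mathcal F_0$ is the equally weighted forest, the term subtracted in their equation (3.8) equals $M(\mathcal F_w-\mathcal F_0)/(M-1)$. The corrected estimator is therefore

$$
\mathcal F_0-\frac{\mathcal F_w-\mathcal F_0}{M-1}.
$$

For a binary response it lies within $1/(M-1)$ of $\mathcal F_0$, and so obeys the bound in part 1 when $M/\log n\to\infty$.

### 4.1 Linear effects without a latent model

A weaker gain survives under arbitrary dependence. The next result concerns approximation only: its forests use the true means $\mu(B)$, and their weights may depend on $\xi$.

**Proposition 4.1.** *Let $\mathbf X$ have any distribution with full support on $\{0,1\}^d$, and let $h(\mathbf x)=\sum_l\alpha_lx_l$ with $\alpha_l\ge0$ and $\sum_l\alpha_l=1$. For every $k\ge2$, some forest of depth at most $k$ with end-node weights has loss at most $C(\log k)^2/k^2$, where $C$ is universal. For $d=2k$ independent fair coins and equal $\alpha_l$, every forest of depth at most $k$ with tree-level weights has loss at least $1/(32k)$.*

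Every nonconstant linear function of binary predictors has this form after recoding and an affine change of scale.

## 5. Conclusions

In Rasch and Gaussian factor models, weighting end-nodes changes the rate that a forest of node means can attain. The improvement needs no data-driven splits, no resampling and no design information beyond the weights and the population size. It supports the proposal of Toth and McConville (2024) to place the weights on end-nodes, although the weights required are much more variable than theirs.

The results are asymptotic, and the tuning constants were chosen to simplify the proofs. The lower bound does not cover fully grown trees, and the exponent in Proposition 3.2 has not been optimized. The two cancellation identities rely on the exponential-family form of the predictors. Whether end-node weights give polynomial rates for general monotone response curves remains open.

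## Appendix

### Proofs and supporting results

For a function $\phi$ of $(Y,\mathbf X)$, write $\tilde P\phi=N^{-1}\sum_{i\in S}\phi_i/\pi_i$.

**Lemma 6.1.** *Under Condition 1, $E_{\xi p}(\tilde P\phi-E\phi)^2\le(2K+1)E\phi^2/n$.*

**Proof.** The symmetric matrix with entries $\pi_{ik}/(\pi_i\pi_k)-1$, where $\pi_{ii}=\pi_i$, has absolute row sums at most $2KN/n$. The design variance of $\tilde P\phi$ is therefore at most $2K(nN)^{-1}\sum_{i\le N}\phi_i^2$. Its design mean is the population mean, which has variance at most $E\phi^2/N$. ∎

The next lemma adapts the Fisher information bound of Barnes, Han and Özgür (2020), one split at a time, and combines it with the van Trees argument (Gill and Levit, 1995).

**Lemma 6.2.** *Under Conditions 2 and 4, if $d\ge C\log n$, every tree with at most $n$ end-nodes satisfies*

$$
\sum_BP(B)\operatorname{Var}\{\tanh h(\mathbf X)\mid B\}\ge c/\log n.
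$$

**Proof.** For $\theta\in D$, write $P_B=P_\theta(B)$ and discard null boxes. Let $\mathcal I=\sum_B(\partial P_B)^2/P_B$ and $\mathcal H=-\sum_BP_B\log P_B$.

Suppose a node $B$ is split on $X_l$, and let $I$ be its side in that coordinate. By conditional independence, a child with side $I'$ has conditional probability $u=P_\theta(X_l\in I'\mid X_l\in I)$. Moreover,

$$
\partial\log u=E_\theta[\zeta_l\mid X_l\in I']-E_\theta[\zeta_l\mid X_l\in I].
$$

Jensen's inequality and Condition 4 give $u\exp(t\,\partial\log u)\le\exp(Kt^2/2)$ for all $t$. Hence $(\partial\log u)^2\le2K\log(1/u)$.

The split increases $\mathcal I$ by $P_B\sum u(\partial\log u)^2$ and increases $\mathcal H$ by $P_B\sum u\log(1/u)$, where the sums are over the two children. For the finished tree, it follows that $\mathcal I\le2K\mathcal H\le2K\log n$.

Let $g_0$ be a fixed density that is the square of a smooth function supported inside $D$. For any constants $c_B$, integration by parts and the Cauchy-Schwarz inequality give

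$$
\begin{aligned}
c\le\int g_0\,\partial\tanh f&=-\sum_B\int(\tanh f-c_B)\,\partial(g_0P_B)\\
&\le\Big\{\sum_B\int(\tanh f-c_B)^2g_0P_B\Big\}^{1/2}\Big\{\int\frac{(\partial g_0)^2}{g_0}+\int g_0\mathcal I\Big\}^{1/2}.
\end{aligned}
$$

The cross term in the last factor vanishes because $\sum_B\partial P_B=0$. Since $g_0$ is at most a constant times the density of $\theta$, every function of the end-node is at $L^2$ distance at least $c(\log n)^{-1/2}$ from $\tanh f(\theta)$. The distance from $\tanh f(\theta)$ to $\tanh h(\mathbf X)$ is at most $(K/d)^{1/2}$, and the triangle inequality completes the proof. ∎

**Proof of Proposition 2.1.** We use the familiar view of a tree as a projection (see, for example, Vu and Watson, 2026). From (2.1),

$$
\{h(\mathbf x)-\mathcal F(\mathbf x)\}\sum_j\omega_j(B_j(\mathbf x))=\sum_j\omega_j(B_j(\mathbf x))\{h(\mathbf x)-\tilde\mu(B_j(\mathbf x))\}.
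$$

Multiply by $\tanh h(\mathbf x)$ and integrate. The left side is at most $L(\mathcal F)^{1/2}\sum_j\max_B\omega_j(B)$. The right side is at least

$$
\sum_j\sum_B\omega_j(B)P(B)\big\{\operatorname{Cov}(h,\tanh h\mid B)-|\tilde\mu(B)-\mu(B)|\big\}.
$$

Because $\tanh$ is increasing and 1-Lipschitz, the covariance is at least $\operatorname{Var}(\tanh h\mid B)$. Lemma 6.2 now gives the inequality, with $\Delta_n$ the supremum of $\sum_BP(B)|\tilde\mu(B)-\mu(B)|$ over trees with at most $q$ end-nodes.

To bound $\Delta_n$, note that, even for a node with no sampled unit,

$$
P(B)\{\tilde\mu(B)-\mu(B)\}=(\tilde P-E)(Y\mathbb I_B)-\tilde\mu(B)(\tilde P-E)\mathbb I_B.
$$

Let $\mathcal G$ be the class of $\pm1$-valued trees with at most $q$ end-nodes. Then

$$
\Delta_n\le\sup_{g\in\mathcal G}(\tilde P-E)(Yg)+\max_{i\in S}|y_i|\ \sup_{g\in\mathcal G}(\tilde P-E)g.\tag{A.1}
$$

The maximum is $O_p(\sqrt{\log n})$ by Conditions 2 and 3 and a union bound.

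The class $\mathcal G$ has at most $\{2qd(|S|+1)\}^q$ distinct restrictions to the sample. Under Condition 3, $\tilde P\phi$ is an average of $N$ independent terms. Symmetrization and the maximal inequality for Rademacher sums (Boucheron, Lugosi and Massart, 2013) bound the mean of the first supremum by

$$
C\big[q\,E_{\xi p}\log\{2qd(|S|+1)\}\big]^{1/2}\Big[E_{\xi p}N^{-2}\sum_{i\in S}y_i^2/\pi_i^2\Big]^{1/2}\le C\sqrt{q\log(nd)/n}.
$$

The second supremum is treated with $1$ in place of $Y$.

For bootstrap samples, apply (A.1) to each tree with $\tilde P\phi=n^{-1}\sum_ie_i\phi_i$, conditionally on its multiplicities $e_i$. Since $E\sum_ie_i^2\le2n$, the same bounds hold for the suprema. With equal weights, the error term is the average of (A.1) over the trees, which has the stated order. ∎

**Proof of Lemma 3.1.** Write $P_a=P_\theta(A_a^+)$ and $\mu=\mu(B_a^+)$. Let $p=\sigma(\theta-b)$ be the response curve of the predictor in position $a+1$. The Rasch form gives $(1-p)f=e^{b-b_0}p(1-f)$. Using $\mu-f=\mu(1-f)-(1-\mu)f$, we obtain

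$$
\frac{P_a(1-p)(\mu-f)}{\mu}=P_a(1-f)-\Big\{1+e^{b-b_0}\frac{1-\mu}{\mu}\Big\}P_{a+1}(1-f).
$$

The left side has mean zero over $\theta$, by the definition of $\mu$. The constant in braces must therefore be $u_a^+/u_{a+1}^+$. Dividing by $u_a^+$ proves the identity for $B_a^+$, and exchanging the answers 0 and 1 proves it for $B_a^-$.

The same Rasch relation, applied to the first predictor, shows that $U_1^+$ and $U_1^-$ are proportional. Both have mean one, so they are equal. ∎

The next two propositions use two simple facts. First, $h(\mathbf X)=E[f(\theta)\mid\mathbf X]$, so it suffices to bound the mean of $\{\mathcal F(\mathbf X)-f(\theta)\}^2$ for a new unit independent of the data. Second, if $\mathcal N=\mathcal D(\mathcal F-f)$ and $|\mathcal F-f|\le H$, then for every $\mathcal D_0>0$,

$$
|\mathcal F-f|\le\frac{|\mathcal N|+H|\mathcal D-\mathcal D_0|}{\mathcal D_0}.\tag{A.2}
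$$

This holds even when $\mathcal D=0$.

**Proof of Proposition 3.1.** Condition on the lists of predictors, and let $\ell=\log m$ be large. We write $Q$ for any quantity $\exp(C\sqrt\ell\log\ell)$, where $C$ may change between occurrences. Every fixed power of $Q$ is $o(T)$.

Let $G_\pm(t)=P(\pm\theta>t)$. By Condition 5, $G_\pm$ changes by a factor of at most $Q$ when its argument moves by $O(\log\ell)$ within $[0,C\sqrt\ell]$. There is also a constant $C_1$ such that $G_\pm(t+C_1)\le G_\pm(t)/2$ for all $t\ge0$.

Fix a trait value $\theta\ge0$ for the new unit, and suppose $s=G_+(\theta)\ge T/m$. Then $\theta\le C\sqrt\ell$. Put $k_+=\lceil e^\theta\ell^2\rceil$ and $k_-=\lceil\ell^2\rceil$, both of which are at most $Q$. Call $B_a^\pm$ *relevant* if $a\le k_\pm$.

*Step 1: node probabilities.* For a trait value $t\ge0$, the bounded difficulties give

$$
\exp(-Cae^{-t})\le P_t(A_a^+)\le\exp(-cae^{-t}),\qquad P_t(A_a^-)\le e^{-ca}.\tag{A.3}
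$$

In any given tree, the new unit therefore falls outside the relevant nodes with probability at most $2e^{-c\ell^2}$.

Let $s_a^\pm=G_\pm(\log a)$ for $a\le k_\pm+1$. Then $s_a^\pm\ge s/Q$. We claim that

$$
u_a^+,\quad P(B_a^+),\quad P(B_a^+,Y=1),\quad v_a^+\quad\text{all lie in }[s_a^+/Q,\ Qs_a^+].\tag{A.4}
$$

All four quantities are at most $P(A_a^+)$. If $a\le\ell^2$, the upper bound holds because $s_a^+\ge1/Q$. Otherwise, (A.3) and the monotonicity of $P_t(A_a^+)$ in $t$ give

$$
P(A_a^+)\le G_+(\log a-2\log\ell)+e^{-c\ell^2}\le Qs_a^+.
$$

For the lower bound, restrict the trait to $(\log a,\log a+C_1]$, which has probability at least $s_a^+/2$. There $P_t(A_a^+)\ge c$ and $f(t)\ge c$, and each item, including $Y$, equals 0 with probability at least $1/Q$. This bounds the first three quantities in (A.4) from below. It follows that $\mu(B_a^+)\ge1/Q$, which bounds the fourth.

The same argument gives (A.4) for the other branch, with $s_a^-$ in place of $s_a^+$ and $Y=0$ in place of $Y=1$.

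*Step 2: ideal weights.* In tree $j$, let $W_j=s/v_a^\pm$ if the new unit lies in a relevant node $B_a^\pm$, and let $W_j=0$ otherwise. Write $\mu_j=\mu(B_j(\mathbf X))$. By Step 1, $0\le W_j\le Q$.

By (A.3), the unit lies in some $B_a^+$ with $e^\theta\le a\le k_+$ with probability at least $c$. On such a node $s_a^+\le s$, so $W_j\ge1/Q$. Hence $E_\theta W_j\ge1/Q$. Lemma 3.1, (A.3) and (A.4) also give

$$
|E_\theta W_j(\mu_j-f)|=s\,|U_{k_-+1}^--U_{k_++1}^+|\le Qe^{-c\ell^2}.
$$

The pairs $(W_j,\mu_j)$ are independent given $\theta$, since the lists are disjoint. With $\mathcal D_0=M^{-1}\sum_jE_\theta W_j\ge1/Q$, we conclude that

$$
E_\theta\Big\{\frac1M\sum_jW_j(\mu_j-f)\Big\}^2+E_\theta\Big\{\frac1M\sum_jW_j-\mathcal D_0\Big\}^2\le\frac QM.\tag{A.5}
$$

*Step 3: estimated weights.* Let $\mathcal E$ be the event that $\bar u_a^\pm$ is within a factor of two of its mean for all $a\le k_\pm$. Each $\bar u_a^\pm/N$ has the form $\tilde P\phi$, with $0\le\phi\le1$ and $E\phi\in[s_a^\pm/Q,Qs_a^\pm]$. Lemma 6.1 and a union bound show that $\mathcal E$ fails with probability at most $Q/(ns)$.

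We have $1/N\le s/T$. Thus, on $\mathcal E$, every relevant node of every tree satisfies

$$
\frac{v_a^\pm}{QT}\le\frac{\max(\bar u_a^\pm/T,\,1)}{N}\le\frac{v_a^\pm}{2}.\tag{A.6}
$$

For a relevant node, add the absolute relative errors of the $\tilde P$-estimates of the first three quantities in (A.4), and call the sum $\eta$. Lemma 6.1 gives $E_{\xi p}\eta^2\le Q/(ns)$. Let $\tilde W=sN\omega$ be the rescaled weight of the node, and $W=s/v_a^\pm$ its ideal value.

If $\eta\le1/10$, the node contains a sampled unit and $\tilde v_a^\pm/N\ge v_a^\pm/2$. By (A.6), its weight is then $1/\tilde v_a^\pm$, so $\tilde W/W=1+O(\eta)$ and $\tilde\mu-\mu=O(\eta)$. If $\eta>1/10$, (A.6) still gives $\tilde W\le QT$. In both cases, on $\mathcal E$,

$$
|\tilde W-W|+|\tilde W\tilde\mu-W\mu|\le QT\eta.\tag{A.7}
$$

*Step 4: the risk.* Suppose $\mathcal E$ holds and the new unit lies in a relevant node of every tree. Apply (A.2) with $H=1$ and

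$$
\mathcal N=\frac1M\sum_j\tilde W_j(\tilde\mu_j-f),\qquad \mathcal D=\frac1M\sum_j\tilde W_j.
$$

The new unit is independent of the sample, so the average of $\eta$ over its $M$ nodes contributes a second moment of at most $Q/(ns)$. On the remaining events, the error is at most one. By (A.5) and (A.7), the mean squared error given $\theta$ is at most

$$
\frac QM+\frac{QT^2}{ns}+2Me^{-c\ell^2}\le\frac{T^3}{ms}.
$$

The bound $\min\{1,T^3/(ms)\}$ also holds when $s<T/m$. For $\theta<0$, exchange the answers 0 and 1 and use $s=G_-(-\theta)$. Since both tail probabilities of a continuously distributed trait are uniform on $(0,1)$, the risk is at most

$$
2\int_0^1\min\Big\{1,\frac{T^3}{ms}\Big\}\,ds\le\frac{2T^3(1+\ell)}m\le\frac{\exp(4\ell^{2/3})}{m}.\qquad∎
$$

**Proof of Lemma 3.2.** Let $\mathbf A$ be the invertible loading matrix of $\mathbf X_I$, and $\Psi$ its diagonal noise covariance matrix. Put $\bar\theta(x)=E[\theta\mid\mathbf X_I=x]$, and let $\rho_\theta(x)$ be the $N(\mathbf A\theta,\Psi)$ density divided by $p(x)$.

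By Condition 6, $p$ is within a factor $K$ of the $N(0,\mathbf A\mathbf A'+\Psi)$ density. The posterior density of $\theta$ is within a factor $K^2$ of its value under a standard normal prior. Since $\Psi^{-1}-(\mathbf A\mathbf A'+\Psi)^{-1}$ is positive definite, it follows that

$$
\rho_\theta(x)\le Ce^{C|\theta|^2-c|x|^2},\qquad|\bar\theta(x)|\le C(1+|x|),\qquad\|\operatorname{Cov}(\theta\mid x)\|\le C.\tag{A.8}
$$

The constants depend only on $r$, $K$ and a lower bound for $|\det\mathbf A|$. Differentiating under the integral gives $\nabla\log p=\Psi^{-1}(\mathbf A\bar\theta-x)$, and therefore

$$
\nabla\rho_\theta(x)=\rho_\theta(x)\,\Psi^{-1}\mathbf A\{\theta-\bar\theta(x)\}.
$$

By (A.8), the left side integrates to zero over $\mathbb R^r$. Hence $\int\rho_\theta(\bar\theta-\theta)\,dx=0$. Multiplying by $\gamma'$ proves the lemma. ∎

**Proof of Proposition 3.2.** We always have $|\mathcal F|\le\log m$, so we may assume $m$ is large. Let $\delta=2R/J$, and note that $e^{CR^2}=m^{C\varepsilon}$. Constants multiplying $R^2$ below do not depend on $\varepsilon$.

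*Step 1: a good event.* All the predictors drawn are distinct, except with probability $O(M^2/d)$. For a random list, the loading matrix satisfies

$$
E(\det\mathbf A)^2=r!\det\Big(d^{-1}\sum_l\mathbf b_l\mathbf b_l'\Big)\ge K^{-r},\qquad(\det\mathbf A)^2\le K^{2r}.
$$

Except with probability $O(1/M)$, at least $cM$ trees therefore have $(\det\mathbf A)^2\ge K^{-r}/2$ for both of their lists.

For distinct predictors, the matrix in Step 3 of Figure 3.2 estimates $\mathbf A E[\theta\theta']\mathbf A^{*\prime}$, where $\mathbf A^*$ is the loading matrix of $I^*$. The eigenvalues of $E[\theta\theta']$ lie in $[1/K,K]$. By Lemma 6.1, all $M$ determinants are estimated to within $K^{-2r}/8$, except with probability $O(M/n)$. In that case at least $cM$ trees are retained, and each retained tree has $|\det\mathbf A|\ge K^{-4r}/8$.

There are $O(m^{1/4})$ inner nodes in all, and each has $P(B)\ge cm^{-1/8-C\varepsilon}$. By Lemma 6.1 and a union bound, all of them satisfy

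$$
|(\tilde P-E)\mathbb I_B|+|(\tilde P-E)(Y\mathbb I_B)|\le m^{-1/8}P(B),\tag{A.9}
$$

except with probability $O(m^{-1/4+C\varepsilon})$. For small $\varepsilon$, the exceptional events of this step contribute $O(m^{-1/8}\log^2m)$ to the risk. We now condition on a sample and lists outside these events.

*Step 2: ideal weights.* Let $\mathcal F^*$ be the forest of retained trees with true node means, and with weight $W=\delta^r/P(B)$ on inner nodes and zero elsewhere. By (A.8), $|\mu(B)|\le CR$ on these nodes. Hence (A.9) implies that none is discarded in Step 4 of Figure 3.2, and that $|\mathcal F-\mathcal F^*|\le CRm^{-1/8}$.

On the cube $\mathcal C=[-R,R]^r$ we have $|\nabla\log p|\le CR$. The derivative of $\bar\theta$ is $\operatorname{Cov}(\theta\mid x)\mathbf A'\Psi^{-1}$, which is bounded. For $x$ in an inner node $B$, it follows that

$$
W=\frac{1+O(R\delta)}{p(x)},\qquad\mu(B)=\gamma'\bar\theta(x)+O(\delta).
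$$

Fix $|\theta|\le c_1R$, with $c_1$ small. Then $P_\theta(\mathcal C)\ge1/2$. Since $p\le C$,

$$
E_\theta W=\{1+O(R\delta)\}\int_{\mathcal C}\rho_\theta\,dx\ge c.
$$

By Lemma 3.2, the integral of $\rho_\theta\gamma'(\bar\theta-\theta)$ over $\mathcal C$ is minus its integral over the complement. By (A.8), the latter is $O(e^{-cR^2})$. Therefore

$$
|E_\theta W(\mu-f)|\le C(e^{-cR^2}+R^2\delta)\,E_\theta W.
$$

*Step 3: the risk.* The retained trees are independent given $\theta$, and $W\le Ce^{CR^2}$. Apply (A.2) to the averages over these trees, with $H=CR$ and $\mathcal D_0$ the average of their values of $E_\theta W$. This gives

$$
E_\theta(\mathcal F^*-f)^2\le C(e^{-cR^2}+R^2\delta)^2+CR^2e^{CR^2}/M.
$$

The values $|\theta|>c_1R$ contribute $O(e^{-cR^2}\log^2m)$. For a sufficiently small fixed $\varepsilon$, every term is bounded by a constant times a negative power of $m$. ∎

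**Proof of Corollary 4.1.** We check Condition 4, enlarging $K$ if necessary.

Under Condition 5, take an interval $D$ on which the density of $\theta$ is bounded below. The scores are bounded, so Hoeffding's lemma applies. Let $\bar p(\theta)=d^{-1}\sum_l\sigma(\theta-b_l)$. Since $f'\le e^{2K}\bar p'$, the function $f$ is a Lipschitz function of $\bar p$. Replacing $\bar p$ by $d^{-1}\sum_lX_l$ thus estimates $f(\theta)$ with mean squared error at most $C/d$.

Under Condition 6, take the direction $\gamma/|\gamma|$. The scores are linear in $X_l$ with bounded slopes. Restricting a normal distribution to an interval does not increase its variance, whatever its mean. The cumulant generating function of the restricted score therefore has a bounded second derivative. Least squares on the loadings estimates $f(\theta)$ with mean squared error at most $C/d$.

In both cases $h(\mathbf X)=E[f(\theta)\mid\mathbf X]$ does at least as well as the estimator just described, so Condition 4 holds. In Proposition 2.1 we have $\Delta_n=O_p((\log n)^{-3/2})$ for part 1, and $\Delta_n=O_p(n^{-\kappa/2}\log n)$ for part 3. Part 2 follows from Propositions 3.1 and 3.2. ∎

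**Proof of Proposition 4.1.** Draw indices $l_1,l_2,\dots$ independently with probabilities $\alpha_l$, and write $E_\alpha$ for the average over these draws. Let $A_t=\{x_{l_1}=\dots=x_{l_t}=1\}$, with $A_0$ the whole space, and let $\mu_t=\mu(A_t)$. Define $z_0=1$ and

$$
z_t(\mathbf x)=E_\alpha\frac{\mathbb I_{A_t}(\mathbf x)}{\mu_0\cdots\mu_{t-1}}.
$$

Averaging over $l_{t+1}$ gives

$$
z_t-z_{t+1}=E_\alpha\frac{\mathbb I_{A_t}(\mu_t-h)}{\mu_0\cdots\mu_t}.
$$

In particular, $Ez_t(\mathbf X)=1$ for all $t$.

Fix $\rho\in(0,1)$. For each sequence of length $t<k$, take a tree with $A_t$ as an end-node. Give that node the weight $\rho^t\alpha_{l_1}\cdots\alpha_{l_t}/(\mu_0\cdots\mu_t)$, and give its other end-nodes weight zero. Repeat the construction with $1-x_l$ and $1-h$, obtaining functions $z_t^*$.

For the combined forest, the numerator of $\mathcal F-h$ is

$$
\sum_{t<k}\rho^t\{(z_t-z_{t+1})-(z_t^*-z_{t+1}^*)\},
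$$

and the denominator is at least $\sum_{t<k}\rho^t(z_t+z_t^*)\ge2$. Summation by parts, together with $|\mathcal F-h|\le1$, yields

$$
|\mathcal F-h|\le(\rho^{-1}-1)+\min\{1,\ \rho^{k-1}(z_k+z_k^*)/2\}.
$$

The loss is thus at most $2(\rho^{-1}-1)^2+2\rho^{k-1}$. Choosing $\rho^{k-1}=k^{-2}$ proves the first claim.

For the fair coins, $\operatorname{Var}h=1/(8k)$, and every node of depth at most $k$ has $\operatorname{Var}(h\mid B)\ge1/(16k)$. Tree-level weights therefore give $E[(h-\mathcal F)(h-Eh)]\ge1/(16k)$. The Cauchy-Schwarz inequality proves the second claim. ∎
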